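\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Two-Moment Proof of the Capacity Formula for the General Interference Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the two-user interference channel with finite alphabets and arbitrary memory, under the average error criterion. Lin, Ma, Huang and Bai expressed its capacity region as a union of rectangles whose sides are spectral inf-mutual information rates. We give a short, self-contained proof of their formula, boundary points included. Consider a link with $M$ messages, and let $L$ be the exponential of its information density. For a random code decoded by the largest likelihood ratio, the integral of $L$ over the error event is at most $M-1$. For any code, with the input distributions that it induces, the integral of $1/L$ over the event of correct decoding is at most $1/M$. Each bound is a one-line computation, and a single pointwise inequality turns them into the two halves of the formula.
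\end{abstract}

\section{Introduction}
In an interference channel~(IC), several senders share a medium and each addresses a receiver of its own. The study of the model goes back to Shannon~\cite{Shannon61} and Ahlswede~\cite{Ahlswede74}. Much of the later work seeks computable bounds for memoryless channels, such as the inner bound of Han and Kobayashi~\cite{HK81} and the one-bit approximation of Etkin, Tse and Wang~\cite{ETW08} in the Gaussian case.

Channels with arbitrary memory are the subject of the information-spectrum method~\cite{Han03}. Verd\'u and Han~\cite{VH94} found the capacity of the general single-user channel, and Han~\cite{Han98} treated the multiple-access channel. In~\cite{Lin12}, Lin, Ma, Huang and Bai obtained the corresponding formula for the IC; see also~\cite{Ma13}. Their direct part analyzes a threshold decoder with the union bound. Their converse follows~\cite{VH94} and intersects the decoding sets with level sets of the posterior probability.

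Other single-user arguments can be adapted to the IC. For the direct part, the simplest that we know are those of Lomnitz and Feder~\cite{LF12} and of Yassaee, Aref and Gohari~\cite{YAG13}. Both exploit the fact that the likelihood ratio of an unused codeword has mean one. For the converse, the simplest is the change of measure in~\cite{WCR09,PPV10}: a decoder whose observation is independent of the message succeeds with probability at most $1/M$.

We borrow both facts, and we keep random codebooks. What we change is the quantity that is estimated. In place of the probability of an error, we bound the integral of the likelihood ratio over the error event. This takes only linearity of expectation, so the conditional error analysis of~\cite{LF12,YAG13} drops out. The converse becomes the mirror image of the direct part, and neither lemma involves a threshold or a slack parameter. The theorem is that of~\cite{Lin12}; our contribution is only the simplification of its proof.

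Sec.~\ref{sec:def} fixes the model and the notation. Sec.~\ref{sec:main} contains the whole proof, which uses no outside result. Sec.~\ref{sec:comp} compares it with earlier arguments, and Sec.~\ref{sec:concl} gives the conclusions.

\section{Basic Definitions and Problem Statement}\label{sec:def}
\subsection{General IC}
Throughout, $k\in\{1,2\}$ labels a sender--receiver pair, and logarithms are natural. The input alphabets $\mathcal{X}_k$ and the output alphabets $\mathcal{Y}_k$ are finite. A general IC is an arbitrary sequence ${\bf W}=\{W^n\}_{n=1}^{\infty}$ of transition matrices $W^n({\bf y}_1,{\bf y}_2|{\bf x}_1,{\bf x}_2)$ from $\mathcal{X}_1^n\times\mathcal{X}_2^n$ to $\mathcal{Y}_1^n\times\mathcal{Y}_2^n$.

\begin{definition}
A code of length $n$ specifies, for each $k$,
\begin{itemize}
\item[a)] a number $M_n^{(k)}\geq 1$ of messages;
\item[b)] codewords ${\bf x}_k(i)\in\mathcal{X}_k^n$, $1\leq i\leq M_n^{(k)}$, not necessarily distinct;
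\item[c)] disjoint decoding sets $\mathcal{B}_{ki}\subseteq\mathcal{Y}_k^n$, $1\leq i\leq M_n^{(k)}$.
\end{itemize}
The messages $J_1,J_2$ are independent and uniform. Sender~$k$ transmits $X_k^n={\bf x}_k(J_k)$, and $W^n$ produces $(Y_1^n,Y_2^n)$. The error event of receiver~$k$ is
$$\mathcal{E}_n^{(k)}=\{Y_k^n\notin\mathcal{B}_{kJ_k}\},$$
and its probability is denoted by $\varepsilon_n^{(k)}$.
\end{definition}

\begin{definition}
The capacity region $\mathcal{C}({\bf W})$ consists of the nonnegative pairs $(R_1,R_2)$ for which some sequence of codes satisfies, for both $k$,
\begin{equation}\label{eq:ach}
\lim_{n\to\infty}\varepsilon_n^{(k)}=0,\qquad
\liminf_{n\to\infty}\frac1n\log M_n^{(k)}\geq R_k .
\end{equation}
\end{definition}

\subsection{Preliminaries on the Information Spectrum}
Let $S_I$ be the set of pairs of input sequences ${\bf X}_k=\{X_k^n\}_{n=1}^\infty$ such that $X_1^n$ and $X_2^n$ are independent for every $n$. For such a pair, the inputs and outputs have the joint distribution $P_{X_1^n}P_{X_2^n}W^n$. In particular,
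$$P_{Y_1^n|X_1^n}({\bf y}_1|{\bf x}_1)=\sum_{{\bf x}_2,{\bf y}_2}P_{X_2^n}({\bf x}_2)W^n({\bf y}_1,{\bf y}_2|{\bf x}_1,{\bf x}_2),$$
and symmetrically for the second link. Define the likelihood ratios
$$\ell_n^{(k)}({\bf x},{\bf y})=\frac{P_{Y_k^n|X_k^n}({\bf y}|{\bf x})}{P_{Y_k^n}({\bf y})},\qquad
L_n^{(k)}=\ell_n^{(k)}(X_k^n,Y_k^n),$$
with $\ell_n^{(k)}=0$ where the denominator vanishes. Note that $L_n^{(k)}>0$ with probability one.

\begin{definition}[see~\cite{Han03}]\label{def:rate}
The spectral inf-mutual information rate of link $k$ is the limit inferior in probability of $\frac1n\log L_n^{(k)}$, that is,
$$\underline{I}({\bf X}_k;{\bf Y}_k)=\sup\Big\{\beta:\lim_{n\to\infty}\Pr\{L_n^{(k)}<e^{n\beta}\}=0\Big\}.$$
\end{definition}

When $n$ and $k$ are fixed, we omit them and write $M$, $J$, ${\bf x}(i)$, $\mathcal{B}_i$, $X$, $Y$, $\mathcal{E}$, $\ell$ and $L$. The indicator of an event $A$ is ${\bf 1}_A$.

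\section{The Capacity Region of the General IC}\label{sec:main}

\begin{theorem}[Lin, Ma, Huang and Bai~\cite{Lin12}]\label{thm}
For every general IC ${\bf W}$ with finite alphabets,
$$\mathcal{C}({\bf W})=\bigcup_{({\bf X}_1,{\bf X}_2)\in S_I}\mathcal{R}_{\bf W}({\bf X}_1,{\bf X}_2),$$
where $\mathcal{R}_{\bf W}({\bf X}_1,{\bf X}_2)$ is the rectangle
\begin{equation}\label{eq:rect}
0\leq R_k\leq\underline{I}({\bf X}_k;{\bf Y}_k),\qquad k=1,2 .
\end{equation}
\end{theorem}

The proof rests on two moment bounds.

\begin{lemma}\label{lem:direct}
Fix $n$, two input distributions and two code sizes. Draw all codewords independently of each other and of the messages, those of sender~$k$ from $P_{X_k^n}$. Let each receiver output the first $i$ that maximizes $\ell({\bf x}(i),Y)$. Then the transmitted words and the outputs have distribution $P_{X_1^n}P_{X_2^n}W^n$, and on each link
$$\mathbb{E}[L\,{\bf 1}_{\mathcal{E}}]\leq M-1 .$$
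\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:direct}]
Whatever the two messages are, the transmitted words have distribution $P_{X_1^n}P_{X_2^n}$, and every unused codeword is independent of the outputs. An error requires an unused codeword whose ratio is at least $L$. Hence
\begin{equation}\label{eq:key}
L\,{\bf 1}_{\mathcal{E}}\leq\sum_{i\neq J}\ell({\bf x}(i),Y),
\end{equation}
and each of the $M-1$ terms on the right has mean $\sum_{{\bf x},{\bf y}}P_X({\bf x})P_Y({\bf y})\ell({\bf x},{\bf y})=1$.
\end{IEEEproof}

\begin{lemma}\label{lem:converse}
Take any code, and define the likelihood ratios from its own independent inputs $X_k^n={\bf x}_k(J_k)$. Then on each link
$$\mathbb{E}[L^{-1}{\bf 1}_{\mathcal{E}^c}]\leq 1/M .$$
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:converse}]
Since $J$ is independent of the other sender's word, the outcome $(J,Y)=(i,{\bf y})$ has probability $\ell({\bf x}(i),{\bf y})P_Y({\bf y})/M$. On each outcome of positive probability, $L^{-1}$ cancels the factor $\ell$. As the decoding sets are disjoint,
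$$\mathbb{E}[L^{-1}{\bf 1}_{\mathcal{E}^c}]\leq\sum_{i}\sum_{{\bf y}\in\mathcal{B}_i}\frac{P_Y({\bf y})}{M}\leq\frac1M .$$
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm}]
For every $t>0$,
\begin{equation}\label{eq:two}
-\frac{t}{L}\,{\bf 1}_{\mathcal{E}^c}\;\leq\;{\bf 1}_{\mathcal{E}}-{\bf 1}_{\{L<t\}}\;\leq\;\frac{L}{t}\,{\bf 1}_{\mathcal{E}} .
\end{equation}
Indeed, the middle term is $1$ on $\mathcal{E}\cap\{L\geq t\}$, is $-1$ on $\mathcal{E}^c\cap\{L<t\}$, and is $0$ elsewhere.

1)~{\em Direct part.} Let $({\bf X}_1,{\bf X}_2)\in S_I$ and $(R_1,R_2)$ satisfy~(\ref{eq:rect}). Let $\gamma_n^{(k)}$ be the least $\gamma\in\{1,\frac12,\ldots,\frac1n\}$ such that
$$\Pr\{L_n^{(k)}<e^{n(R_k-\gamma)}\}\leq\gamma .$$
The value $1$ always qualifies. By Definition~\ref{def:rate}, each fixed $1/j$ qualifies for all large $n$, so $\gamma_n^{(k)}\to0$.

On link $k$, take $t=e^{n(R_k-\gamma_n^{(k)})}$ and $M=\lceil t/n\rceil$. These sizes meet the rate condition in~(\ref{eq:ach}). For the random code of Lemma~\ref{lem:direct}, the expectation of the right half of~(\ref{eq:two}) gives
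$$\Pr\{\mathcal{E}\}\leq\Pr\{L<t\}+\frac{M-1}{t}\leq\gamma_n^{(k)}+\frac1n .$$
Adding over the two links, we see that for each $n$ some realization of the codebooks has
$$\varepsilon_n^{(1)}+\varepsilon_n^{(2)}\leq\gamma_n^{(1)}+\gamma_n^{(2)}+2/n\to0 .$$

2)~{\em Converse part.} Let a sequence of codes satisfy~(\ref{eq:ach}). Its transmitted words form a pair $({\bf X}_1,{\bf X}_2)\in S_I$. For any $\beta<R_k$, take the expectation of the left half of~(\ref{eq:two}) with $t=e^{n\beta}$. By Lemma~\ref{lem:converse},
$$\Pr\{L_n^{(k)}<e^{n\beta}\}\leq\varepsilon_n^{(k)}+e^{n\beta}/M_n^{(k)}\to0 .$$
Hence $R_k\leq\underline{I}({\bf X}_k;{\bf Y}_k)$ for both $k$.
\end{IEEEproof}

\section{Comparison with Earlier Proofs}\label{sec:comp}
\subsection{The Steps That Are Removed}
The closest direct parts first bound the error probability {\em conditionally} on the transmitted and received words, and each needs a tool to do so.
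\begin{itemize}
\item Lomnitz and Feder~\cite{LF12} introduce pairwise error events, bound each by a conditional Markov inequality, and combine them by the union bound. Pairwise error probabilities are also the basis of the recent framework of Elkayam and Feder~\cite{EF26}.
\item Yassaee, Aref and Gohari~\cite{YAG13} randomize the decoder and apply a conditional Jensen inequality to its probability of success.
\item Li and Anantharam~\cite{LA18} build the code from a Poisson process and invoke the Poisson matching lemma.
\end{itemize}
To reach Theorem~\ref{thm}, each of these arguments must then still split the average at a threshold and let the rate slack tend to zero. The present proof keeps only those last two steps. They are~(\ref{eq:two}) and the choice of $\gamma_n^{(k)}$, which is the usual diagonal argument~\cite{Han03}. The conditional stage is replaced by taking the mean of~(\ref{eq:key}).

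Inequality~(\ref{eq:key}) is itself old. Divided by $L$, it is a bound on the error indicator of the type used by Gallager~\cite{Gallager65}, and its right side also occurs in~\cite{YAG13}. The point is to average it {\em without} dividing. Dividing first gives $\Pr\{\mathcal{E}\}\leq(M-1)\mathbb{E}[1/L]$, which is the useless bound $M-1$ whenever all transition probabilities are positive.

In the converse, we avoid the Bayes inversion and the posterior level sets of~\cite{VH94,Lin12}. We also avoid the auxiliary divergence of~\cite{WCR09}, its data-processing inequality, and the lemma that converts it to a spectral rate. Lemma~\ref{lem:converse} is nevertheless the change of measure of~\cite{WCR09,PPV10} written as a moment, so the saving in this half is one of formulation. The parallel use of a likelihood ratio and its reciprocal is familiar in hypothesis testing; see, for example,~\cite{PZ26}.

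\subsection{No Loss of Strength}
The following remarks are not needed for Theorem~\ref{thm}.

{\bf Remark 1}: Inequality~(\ref{eq:two}) also holds with $\{L\leq t\}$ in place of $\{L<t\}$. The choices $t=Me^{n\gamma}$ and $t=Me^{-n\gamma}$ then return Lemmas~1 and~2 of~\cite{Lin12}, the two-user forms of the finite-length bounds of Shannon~\cite{Shannon57} and of Verd\'u and Han~\cite{VH94}.

{\bf Remark 2}: We allow repeated codewords, as the random code of~\cite{Lin12} does. Forbidding them does not change the region. Suppose that sender~$k$ has $D_k$ distinct words. In the sum
$$(1-\varepsilon_n^{(k)})M_n^{(k)}=\sum_iP_{Y_k^n|X_k^n}(\mathcal{B}_{ki}|{\bf x}_k(i)),$$
the messages that share a word contribute at most $1$ in total. Thus $D_k\geq(1-\varepsilon_n^{(k)})M_n^{(k)}$. Keep one message for each word, together with its decoding set. Each error probability is an average of nonnegative terms over message pairs, so it grows by at most the factor $M_n^{(1)}M_n^{(2)}/(D_1D_2)$. Under~(\ref{eq:ach}) this factor tends to $1$, and the reduced codes still satisfy~(\ref{eq:ach}).

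\section{Conclusions}\label{sec:concl}
We have derived the capacity formula of~\cite{Lin12} for the finite-alphabet two-user IC from two moment bounds: $\mathbb{E}[L\,{\bf 1}_{\mathcal{E}}]\leq M-1$ for a random code, and $\mathbb{E}[L^{-1}{\bf 1}_{\mathcal{E}^c}]\leq1/M$ for an arbitrary code. By the first, errors are rare when $L$ is much larger than $M$. By the second, correct decisions are rare when $L$ is much smaller than $M$.

\end{document}
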